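# THE TORTOISE RUNS THE WHOLE COURSE: ALL REGRESSION QUANTILES OF SMOOTH RANDOM DATA AT NEARLY THE COST OF ONE LEAST-SQUARES FIT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Portnoy and Koenker (1997) showed that one regression quantile can be computed about as fast as a least-squares fit when $n$ is large and $p$ is fixed. The whole quantile regression process has remained much more expensive: it has at least $n-p$ breakpoints, and the parametric simplex method spends order $np$ operations on each. We show that all of these pivots can be carried out exactly in $O_p(np^2\log^c n)$ arithmetic operations. Up to logarithms this is the classical cost of a single least-squares fit. The bound holds for $2\le p\le n/20$ and iid observations with a smooth joint density and light-tailed covariates. No linear model is assumed. On a range $[\varepsilon,1-\varepsilon]$ the response needs only a moment of some positive order. On all of $(0,1)$ we also require a light-tailed response and a distribution without deep gaps. Given one starting fit, the algorithm is deterministic and uses no fast matrix multiplication. The saving comes from a recurrence property of the simplex path, which exchanges the same few observations many times before it involves new ones.

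## 1. INTRODUCTION

Much of the appeal of the regression quantiles of Koenker and Bassett (1978) lies in the whole function $\tau\mapsto\hat\beta(\tau)$. It plays the part of the order statistics in the linear model, and its dual plays the part of the ranks. The L-estimators of Koenker and Portnoy (1987) and the rank statistics of Gutenbrunner and Jurečková (1992) are integrals over this process.

In one sample, computing the process means sorting. In regression the standard method is the parametric simplex algorithm of Koenker and d'Orey (1987), which makes one pivot per breakpoint. Portnoy (1991) showed that there are $O_p(n\log n)$ breakpoints for fixed $p$. But each pivot examines every observation, so the total effort is at least of order $n^2p$.

Portnoy and Koenker (1997) removed the corresponding obstacle for a single $\tau$. They replaced simplex by an interior point method, and combined observations far from the fitted plane into "globs". Chernozhukov, Fernández-Val and Melly (2022) carried this preprocessing along a grid of quantiles, with a pass through the data at every grid point. With one covariate there are also fast geometric methods; see Shetiya et al. (2023). To our knowledge no algorithm has been shown to compute the exact process in time nearly linear in $n$ and polynomial in $p$.

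We show that the whole process costs $O_p(np^2\log^c n)$ operations, uniformly for $2\le p\le n/20$. The observations are iid with a smooth joint density, and the covariates have exponential tails. Central quantiles allow very heavy tails in the response. The extreme quantiles need the further tail conditions given in Section 4. When $p$ is proportional to $n$, the result says that an entire simplex path is traversed in about the time of one Gaussian elimination.

The main probabilistic result is that, up to logarithms, the path contains at most $n\sqrt p\,k^{-3/2}$ disjoint runs of pivots that each involve $k\le p$ distinct observations. We pair this with an implementation of simplex in which pivots on recently used observations are cheap, and with a form of preprocessing in which each observation carries its own band.

Several ingredients have precedents. Updating a basis through a small pivot block goes back at least to Bisschop and Meeraus (1977). Van den Brand (2021) uses layers of delayed updates and fast matrix multiplication to reduce the worst-case cost of a pivot. Charging an access by the number of distinct items recently used is the working-set idea of Sleator and Tarjan (1985). Our preprocessing is a kinetic data structure in the sense of Basch, Guibas and Hershberger (1999). Comparing probabilities by small shifts of the data is standard in the smoothed analysis of simplex, as in Spielman and Teng (2004) and Dadush and Huiberts (2020). Those analyses count pivots, whereas we must also control how often the pivots reuse observations.

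Section 2 reviews the simplex path and Section 3 describes the implementation. Section 4 proves the recurrence property. Section 5 adds preprocessing and proves the main result, Theorem 5.1. The distributional lemmas are in the Appendix.

## 2. INTRODUCTION TO PARAMETRIC COMPUTATION

Write $x_i=(1,\xi_i)\in\Re^p$ and $z_i=(\xi_i,y_i)\in\Re^p$. Let $X$ have rows $x_i'$, with mean $\bar x=(1,\bar\xi)$. The regression quantile $b(\tau)=\hat\beta(\tau)$ minimizes

$$\sum_{i=1}^n\rho_\tau(y_i-x_i'b),\qquad \rho_\tau(r)=r(\tau-I(r<0)).$$

A vector $b$ with residuals $r_i$ is optimal if and only if there are *scores* $d\in[0,1]^n$ with

$$X'd=n\tau\bar x,\qquad d_i=0\ \text{ if } r_i>0,\qquad d_i=1\ \text{ if } r_i<0. \tag{2.1}$$

The usual rank scores are $1-d_i$.

Suppose that $p\ge2$ and the $z_i$ have a density. Almost surely, any $p$ rows of $X$ are independent, no $p+1$ observations lie on a plane, no two basic scores reach their bounds at the same $\tau\in(0,1)$, and a given $\tau$ is not a breakpoint. Each exception is the zero set of a nonzero polynomial.

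Between breakpoints, then, $b(\tau)$ is unique and constant, and it interpolates a *basis* $B$ of $p$ observations. We say that an observation has the *status* above, below or basic. By (2.1), at most $n\tau+p$ observations are not above, and at least $n\tau-p$ are below.

Put $V=X(B)^{-1}$ and $T=XV$. The basic scores move with velocity $\gamma=nV'\bar x$ as $\tau$ increases. A pivot has three steps.

1. Find the basic observation $i$ whose score first reaches 0 or 1.
2. Release it to the corresponding side by moving $b$ along $\pm V_i$, the $i$th column of $V$. Stop when the plane meets another observation $j$.
3. Replace $i$ by $j$, and set
$$\gamma_j^{\rm new}=\gamma_i/T_{ji},\qquad \gamma_l^{\rm new}=\gamma_l-T_{jl}\gamma_j^{\rm new}\quad(l\in B\setminus\{i\}). \tag{2.2}$$

The same steps apply when $\tau$ decreases. There are no breakpoints below $1/n$, where $d$ is proportional to $\tau$, and likewise none above $1-1/n$. Every observation is basic for some $\tau$, so there are at least $n-p$ breakpoints.

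Let $q(\tau)=\bar x'b(\tau)$, and write $\Delta$ for the change from $\tau$ to $\tau'$. By (2.1), $\Delta d_i\,\Delta r_i\le0$ for every $i$. Hence

$$\sum_i|\Delta d_i|\,|\Delta r_i|=(\Delta d)'X\Delta b=n\,\Delta\tau\,\Delta q. \tag{2.3}$$

In particular $q$ is nondecreasing, as Bassett and Koenker (1982) observed.

## 3. PIVOTING WITH A MEMORY

Apart from the search for $j$, a pivot needs one column of $V$, one row of $T$, and $O(p)$ further operations. We allow each column $V_i$ to be stored together with a fixed linear image of itself, such as $XV_i$. Let $\ell\ge p$ be the total length of a stored column.

For a sequence of pivots, let $N(k)$ be the largest number of disjoint runs of consecutive pivots in each of which at least $k$ distinct observations enter or leave. Thus $N(2)$ is the number of pivots.

**Theorem 3.1.** *For any sequence of pivots, the required columns and rows can be supplied, as they are requested, in*

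$$O\Big(\ell\sum_{k=2,4,8,\dots;\ k<2p}k^2\,(1+N(k))\Big)$$

*arithmetic operations.*

**Proof:** We keep one level for each $k$ in the sum. Level $k$ works in phases. A phase ends after a pivot if at least $k$ distinct observations have entered or left during the phase, or if a phase of a higher level ends.

The *reference basis* of a level is the basis at the start of its phase. For each observation used in the phase, the level stores a vector computed for that reference basis. This is the observation's column of $V$ if it belongs to the reference basis, and its row of $T$ otherwise. At level 2 the reference basis is the current one, so all requests are addressed to level 2.

The top level inverts its reference matrix at the start of each phase, and computes a missing vector in $O(\ell p)$ operations. Any other level $k$ first requests the missing vector from level $2k$, and then converts it.

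Let $V,T$ refer to the reference basis $B$ of level $2k$, and let that of level $k$ be $(B\setminus I)\cup K$. All members of $I\cup K$ were used in the current phase of level $2k$. So there are $O(k)$ of them, and their vectors are stored. Level $k$ inverts $A=T_{KI}$ at the start of its phase. The conversion formulas are

$$V_K^{\rm new}=V_IA^{-1},\qquad V_i^{\rm new}=V_i-V_IA^{-1}T_{Ki}\quad(i\in B\setminus I),$$

$$T_{jK}^{\rm new}=T_{jI}A^{-1},\qquad T_{j,B\setminus I}^{\rm new}=T_{j,B\setminus I}-T_{jI}A^{-1}T_{K,B\setminus I}.$$

For $j\in I$ the row $T_j$ is a unit vector. One conversion costs $O(\ell k)$, so a phase of level $k$ costs $O(\ell k^2)$.

Level $k$ has at most $1+N(k)+N(2k)+\cdots$ phases, where the sum stops at the top level. Summing over levels gives the result. ∎

## 4. COMPUTATIONAL COMPLEXITY

Fix $R\ge1$, $\alpha>0$ and $\varepsilon\in(0,1/2)$. Throughout, $2\le p\le n/20$. The distribution may change with $n$ and $p$.

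**(i)** The $z_i$ are iid with a positive $C^2$ density $f$ on $\Re^p$ satisfying $\nabla^2\log f\succeq-I$.

**(ii)** $E\exp(|v'\xi|/R)\le2$ for all unit vectors $v$, and $E|y|^\alpha\le R$.

**(iii)** $E\exp(|y|/R)\le2$, and for all unit vectors $v$, real $a$ and $0<w\le1$,
$$P(|v'z-a|\le w)\ge(w/R)\min\{P(v'z<a),P(v'z>a)\}.$$

We treat two cases. In the *trimmed case* we assume (i) and (ii), and the range of $\tau$ is $\mathcal T=[\varepsilon,1-\varepsilon]$. In the *full case* we assume all three conditions, and $\mathcal T=(0,1)$. The conditions need only hold after an invertible affine change of the covariates, subtraction of an affine function of them from $y$, and a rescaling of $y$. None of these changes affects the operation count of our algorithm.

Condition (i) holds for any distribution convolved with a standard Gaussian. The trimmed case includes Gaussian designs of arbitrary covariance with Cauchy errors. Conditions (ii) and (iii) hold for centered log-concave laws with bounded covariance; see Bobkov (1999). So the full case includes Gaussian designs with Gaussian or logistic errors.

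We write $a\lesssim b$ for $a\le Cb\log^cn$, where $C$ and $c$ depend only on $R,\alpha,\varepsilon$. A probability is *negligible* if it is $O(n^{-a})$ for every $a$. We take $n$ sufficiently large.

Replacing $y$ by $-y$ interchanges $\tau$ and $1-\tau$. It therefore suffices to study the $O(\log n)$ *blocks* $[t,2t]$ that meet $\mathcal T$, with $t=1/4,1/8,\dots$ and $t\ge1/(4n)$. For a given block put

$$m=nt+p.$$

**Theorem 4.1.** *In either case, for each block there is an event $\mathcal E$ of probability $1-O(n^{-2})$ such that the pivots in the block satisfy*

$$E[N(k);\mathcal E]\lesssim m\sqrt p\;k^{-3/2},\qquad 2\le k\le p.$$

For the proof we place a random grid over the block. The grid plays no part in the algorithm. Let $\eta$ be standard Gaussian and independent of the data, and put $\omega=\exp(\eta/(100\log n))$. By *time* $s\in[0.9t,2.2t]$ we mean the quantile $\tau=\omega s$. When $|\eta|\le\log n$, these quantiles cover the block and are less than $0.556$. The *windows of level* $l$ are the $2^l$ equal subintervals of $[0.9t,2.2t]$.

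The *margin* of observation $i$ at time $s$ measures how far it is from changing status:

$$M_i(s)=\begin{cases}\min\{1,\ m|r_i|/(\kappa p)\}&\text{if } i\notin B,\\[2pt] \min\{1,\ m\min(d_i,1-d_i)/(\kappa ns)\}&\text{if } i\in B.\end{cases}$$

Here $\kappa$ is a negative power of $\log n$, fixed in Lemma A.2. Let $K_\lambda(s)$ count the margins that are at most $\lambda$. Let $C_\delta(s,s')$ count the observations whose status differs at $s$ and $s'$ and whose margin is at least $\delta$ at one of these times.

**Proof of Theorem 4.1:** We use the levels $l_0\le l\le L$. The coarsest level comes from Lemma A.4 and satisfies $m/p\le2^{l_0}\lesssim m/p$. The finest is $L=O(\log n)$, from Lemma A.5. Let $\mathcal E$ be the event that $\mathcal G$ of Lemma A.1 holds and that no window of level $L$ contains two breakpoints. There are polynomially many windows, so we omit negligible terms.

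*Step 1: changes between the ends of a window.* Let $[s,s']$ have level $l$. An observation whose status differs at the two ends contributes $\gtrsim(ntp/m^2)M_i(s)M_i(s')$ to (2.3). On $\mathcal G$, therefore,

$$\sum_{i\text{ changed}}M_i(s)M_i(s')\lesssim(m^2/p)\,2^{-l}\Delta q. \tag{4.1}$$

The increments $\Delta q$ of one level are nonnegative, and their sum is $\lesssim1$.

For $\zeta\le1/2$, an observation counted by $C_\delta$ either has margin at most $\zeta$ at one end, or contributes at least $\zeta\max(\zeta,\delta)$ to (4.1). Lemma A.3 gives $EK_\zeta\lesssim p\zeta$. Summing over the windows of level $l$,

$$\sum EC_\delta\lesssim 2^lp\zeta+\frac{(m^2/p)2^{-l}}{\zeta\max(\zeta,\delta)}.$$

Take $\zeta=\min\{1/2,\,(m/p)2^{-l}\delta^{-1/2}\}$. Since $2^l\ge m/p$, both alternatives give

$$\sum EC_\delta\lesssim m/\sqrt\delta,\qquad 0<\delta\le1. \tag{4.2}$$

*Step 2: changes at intermediate times.* Fix $\lambda<1$. An *episode* of observation $i$ is an interval between points of the finest grid, such that $M_i>\lambda$ at its left end and the status of $i$ differs at its two ends. Let $U_\lambda$ be the sum over $i$ of the largest number of nonoverlapping episodes. We claim that

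$$EU_\lambda\lesssim m/\sqrt\lambda. \tag{4.3}$$

Shorten each episode so that it ends at the first grid point with a new status, and begins at the last earlier grid point with $M_i>\lambda$. If it now has an endpoint of a level-$l_0$ window in its interior, then $M_i\le\lambda$ there. The expected number of such episodes is $\lesssim2^{l_0}p\lambda\lesssim m$.

Every other episode lies in one window of level $l_0$, and is a union of at most $2L$ windows. Put $\delta=\lambda/(2L)$. In the last of these windows the status changes. If the margin at the start of that window is at least $\delta$, the observation is counted by $C_\delta$ there. Otherwise $\min(M_i,\lambda)$ fell by at least $\delta$ across one of the earlier windows, with no change of status.

By Lemma A.4, the expected number of observations with such a fall across a given window is $O(\lambda/\delta)EC_{\delta/2}$. Nonoverlapping episodes of one observation use different windows. Summing (4.2) over levels proves (4.3).

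*Step 3: large $k$.* By Lemma A.3 we may suppose that $K_\lambda\le2\log^2n+\Lambda p\lambda$ at every grid point, where $1\le\Lambda\lesssim1$. Let $k\ge8\log^2n$ and $\lambda=k/(4\Lambda p)$.

On $\mathcal E$, disjoint runs of pivots occupy nonoverlapping grid intervals. At the start of a run, at most $k/2$ observations have margin at most $\lambda$. A run involving $k$ observations thus contains episodes of at least $k/2$ of them. So $N(k)\le2U_\lambda/k$, and (4.3) gives the assertion.

*Step 4: small $k$.* It remains to show that $E[N(2);\mathcal E]\lesssim m\sqrt p$. Let $\pi(s)$ be the smallest basic margin times the smallest nonbasic margin. Suppose a finest window $[s,s']$ contains a pivot. Apply (4.1) to the entering and the leaving observation, and multiply. This gives

$$\min\{\pi(s),\pi(s')\}\lesssim(m^2/p)2^{-L}\Delta q.$$

The number of windows with $\Delta q>\theta$ is $\lesssim1/\theta$. By the last part of Lemma A.3, the expected number of other windows containing a pivot is $\lesssim pm^2\theta$. Take $\theta=1/(m\sqrt p)$. ∎

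Theorems 3.1 and 4.1 show that the expected cost, on $\mathcal E$, of the linear algebra in a block is

$$\lesssim \ell mp. \tag{4.4}$$

With $\ell=O(p)$ this is within our budget. We must still find the entering observations.

## 5. PREPROCESSING FOR THE WHOLE PROCESS

**5.1. Implementation.** Begin with the work of least squares: compute a triangular $U$ with $U'U=X'X$, and the leverages $h_j=x_j'(X'X)^{-1}x_j$. This costs $O(np^2)$. Scheffé's inequality gives

$$|x_j'\Delta b|\le\sqrt{h_j}\,|U\Delta b|.$$

Let $D$ be the distance that $b$ has travelled so far, in the norm $|U\Delta b|$. An observation whose residual is now $r_j$ cannot be reached before the distance travelled equals $D+|r_j|/\sqrt{h_j}$. Call this value its *alarm*. Until then the observation may be treated as globbed.

The *queue version* of the algorithm stores the columns $(V_i,UV_i)$, so $\ell=2p$. It keeps the nonbasic observations in a priority queue ordered by alarm.

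```
while (the block is not finished) {
    find the leaving observation i and request its column
    while (the next alarm precedes every hit found on this edge)
        remove that observation and compute where the edge hits it, if at all
    move b to the nearest hit j, and update D
    give new alarms to i and to the removed observations other than j
    request the row of j and update the velocities by (2.2)
}
```

The *dense version* stores $(V_i,XV_i)$, so $\ell=n+p$, and updates all residuals at every pivot. Both versions follow the exact simplex path.

On each block we start both versions afresh, at cost $O(np^2)$, and alternate their operations until one finishes. From the starting quantile we do this in both directions. No constants of the distribution need to be known.

**5.2. The cost of the process.**

**Theorem 5.1.** *Let $2\le p\le n/20$. Assume (i) and (ii) with $\mathcal T=[\varepsilon,1-\varepsilon]$, or (i)–(iii) with $\mathcal T=(0,1)$. Given an optimal basis at one point of $\mathcal T$, the algorithm above almost surely computes every breakpoint in $\mathcal T$, with its coefficient vector and basic scores. For each $\delta\in(0,1)$, with probability at least $1-\delta-O(1/n)$ it uses at most*

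$$C\delta^{-1}np^2\log^cn$$

*arithmetic operations. The constants depend only on $R,\alpha,\varepsilon$.*

**Proof:** By Markov's inequality it suffices to show that each block has expected cost $\lesssim np^2$ on an event of probability $1-O(n^{-2})$. Let $c_0$ be the constant of Lemma A.6.

If $nt<p\log^{c_0}n$, then $m\lesssim p$. By (4.4) the dense version costs $\lesssim np^2$.

Otherwise consider the queue version. Its linear algebra costs $\lesssim mp^2$. On $\mathcal E$ every vertex of the path is optimal at some grid point, so Lemmas A.3 and A.6 apply to all vertices, apart from an event of negligible probability. By Lemma A.6 each pivot has $|\Delta b|\lesssim1/m$. By Lemma A.1, $h_j\lesssim p/n$ and $|U\Delta b|\lesssim\sqrt n|\Delta b|$. Hence there is a deterministic $\varrho$, with $1/m\le\varrho\lesssim\sqrt p/m$, such that $\sqrt{h_j}|U\Delta b|\le\varrho$ for all observations and pivots.

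Suppose $j$ receives an alarm when its residual is $r$. Consider the pivots from then up to and including the one during which it is removed. There are at least $\max(1,|r|/\varrho)$ of them, and each begins with $|r_j|\le2|r|$. So the sum of $\min(1,\varrho/|r_j|)$ over these pivots is at least $1/2$. The total number of removals is therefore at most

$$2\sum_{\rm pivots}\ \sum_{j\notin B}\min(1,\varrho/|r_j|).$$

By Lemma A.3, the number of nonbasic observations with $|r_j|\le w$ is $\lesssim1+mw$ for $w\le\kappa$. Grouping the residuals dyadically, the inner sum is

$$\lesssim1+m\varrho+n\varrho/\kappa\lesssim n\sqrt p/m.$$

The expected number of pivots is $\lesssim m\sqrt p$, so the expected number of removals is $\lesssim np$. Each costs $O(p+\log n)$. ∎

**5.3. The starting fit.** Any exact method for one quantile may be used. The following choice preserves the bound, but it is randomized and may use fast matrix multiplication.

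Van den Brand et al. (2021) solve an $n\times p$ problem of $\ell_1$ regression to additive accuracy $\theta$, with high probability. They use $np+p^{2.5}$ operations, times powers of $\log n$ and $\log(W/\theta)$, where $W$ bounds the entries. Now $2\rho_\tau(r)=|r|+(2\tau-1)r$, and the linear term is represented by one glob with a large response. So their result applies at $\tau=\omega/2$.

For any $\tilde b$, (2.1) shows that the excess of the objective over its minimum is at least $\sum_{i\in B}\min(d_i,1-d_i)|y_i-x_i'\tilde b|$. By Lemmas A.3 and A.5, with probability $1-O(1/n)$ all margins exceed $n^{-C}$ and all entries of $T$ are at most $n^C$ in absolute value. By (ii) we may also suppose $W\le n^C$. If $\theta$ is a sufficiently small power of $n$, the $p$ smallest absolute residuals of $\tilde b$ then identify $B$. Thus the bound of Theorem 5.1 also holds when no basis is supplied.

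## 6. CONCLUSIONS

For smooth random data, all the regression quantiles together cost about as much as classical least squares. The method is still the simplex method. Its apparent slowness came from examining distant observations and from repeating linear algebra on nearby ones.

The result is an operation count in exact arithmetic. We have not optimized the power of $\log n$, and we report no timings. Condition (i) excludes discrete covariates, and it would be useful to remove that restriction. Fast matrix multiplication lowers the cost of least squares, and we do not know whether the whole process can match that lower cost too.

## APPENDIX A.

Let $F$ be the density of $Z=(\eta,z_1,\dots,z_n)$. Condition (i) gives

$$F(Z+w)\ge F(Z)\exp\{w'\nabla\log F(Z)-|w|^2/2\}, \tag{A.1}$$

and likewise for $f$. Integrating over $z$ gives $E\exp(w'\nabla\log f)\le e^{|w|^2/2}$. So a derivative of $\log f$ in a fixed unit direction exceeds $\log n$ with negligible probability. For fixed $w$ with $|w|\le1/(2\log n)$ and any set $A$, it follows that

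$$P(z+w\in A)\le2P(z\in A)+\text{negligible}. \tag{A.2}$$

Integrating (A.1) along a line shows that $v'z$ has density at most 1 for each unit vector $v$. We always take $\kappa\le1/(10\log n)$.

**Lemma A.1.** *There is an event $\mathcal G$, whose complement has negligible probability, on which the following hold.*

*(a) $|\eta|\le\log n$, all partial derivatives of $\log f$ at the $z_j$ are at most $\log n$ in absolute value, and $|\xi_j|\lesssim\sqrt p$.*

*(b) For every unit $v$, $|Xv|\lesssim\sqrt n$, and at least $n/4$ rows have $|x_j'v|\gtrsim1$.*

*(c) $|b(\tau)|\lesssim1$ and $|q(\tau)|\lesssim1$ at all times in the block.*

*(d) For every Boolean combination $A$ of at most six halfspaces, each of $\#\{j:z_j\in A\}$ and $nP(A)$ is at most twice the other plus $Cp\log^2n$.*

*(e) At all times in the block, $\#\{j:|r_j|\le2\kappa\}\lesssim m$.*

**Proof:** Part (a) follows from the remarks above and (ii). Part (d) is the relative deviation inequality for a class of VC dimension $O(p)$ (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). By (A.2), for a fixed plane $P(|r|\le2\kappa)\le2P(r\le0)$ up to a negligible term. Since at most $3m$ residuals are nonpositive, two uses of (d) give (e).

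For (b), truncate the rows as in (a). The matrix Chernoff inequality (Tropp, 2012) gives $|Xv|\le A\sqrt n$ for all unit $v$, with $A\lesssim1$. Now fix a unit $v=(v_1,v_2)$ and put $\kappa_0=1/(4R\log^2n)$. If $|v_2|\ge\kappa_0$, then $x'v$ has density at most $1/\kappa_0$. Otherwise $|x'v|\ge1/2$ except with negligible probability.

So if $a$ is a small negative power of $\log n$, the probability that $n/2$ rows have $|x_j'v|\le2a$ is at most $2^n(4a/\kappa_0)^{n/2}$. A net of mesh $a/(2A)$ on the sphere has at most $(6A/a)^p$ points. As $p\le n/20$, the union bound is at most $e^{-n}$ for small enough $a$. Passing from a unit vector to its net point changes at most $n/4$ of the $x_j'v$ by more than $a$. This proves (b).

For (c) in the full case, we may suppose that all $|y_j|\le Y_0=R\log^2n$. Comparison with the constant fit $-Y_0$ gives $\sum\rho_\tau(r_j)\le2\tau nY_0$. Hence $\sum|r_j|\le4nY_0$, and (b) bounds $|b|$.

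In the trimmed case, $\rho_\tau(y_j-x_j'b)-\rho_\tau(y_j)$ is at least $(\varepsilon/4)|x_j'b|-2Y_0$ when $|y_j|\le Y_0$, and is always at least $-|x_j'b|$. Take $Y_0$ to be a large power of $\log n$. By (ii), the number $n'$ of larger responses is then at most $n$ divided by any prescribed power of $\log n$, except with negligible probability. Summing over $j$ gives

$$0\ge(\varepsilon a/32)\,n|b|-A\sqrt{nn'}\,|b|-2nY_0,$$

so $|b|\lesssim1$. In both cases $|q|\le A|b|$. ∎

A residual can be changed by moving one response. The next lemma does the same for a basic score, at two times simultaneously.

Fix times $s\le s'$ and an index $i$. Let $H$ be the set of observations that are above at both times. Let $\mathcal D$ be the part of $\mathcal G$ on which $i$ is basic at both times and $|H|\ge n/10$. When $s=s'$ the condition on $H$ is automatic. The *pinned problem* is the quantile regression constrained to pass through observation $i$. Its optimality conditions are (2.1) with $d_i$ unrestricted.

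**Lemma A.2.** *If $\kappa$ is a sufficiently small negative power of $\log n$, then for $|u|\le3\kappa$ there are maps $\Phi_u$ on $\mathcal D$ with the following properties.*

*(a) At each of the two times, the pinned problem for $\Phi_uZ$ has the same statuses and scores as the original problem for $Z$, except that $d_i$ increases by $n\tau u/m$.*

*(b) After removal of one negligible set from $\mathcal D$, every $\mathcal A\subset\mathcal D$ satisfies $P(\mathcal A)\le CP(\Phi_u\mathcal A)$.*

**Proof:** We define the map for $|u|\le1/20$. Let $Y\lesssim1$ be a deterministic bound for $|q|$ on $\mathcal G$, and set

$$\theta=\frac{nu}{(m+u)|H|},\qquad w=\big(\theta(\xi_i-\bar\xi),\ \theta y_i+|\theta|Y\big).$$

The map $\Phi_u$ subtracts $w$ from every $z_j$ with $j\notin H$. It also changes $\eta$ so that $\omega$ is multiplied by $1+u/m$.

Up to a translation of all the data, we have added $w$ to the observations in $H$. At either time this increases their residuals by $\theta q+|\theta|Y\ge0$. It replaces $\bar x$ by $(m\bar x+ux_i)/(m+u)$, and hence $n\tau\bar x$ by $n\tau\bar x+(n\tau u/m)x_i$. This proves (a).

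The two pinned solutions are unique, so $H$ can be recovered from $\Phi_uZ$. Given $H$, the map is affine with Jacobian $(1-\theta)(1+u/m)^{-(p-1)}$. This lies between positive constants, because $m\ge p$. Thus $\Phi_u$ is injective, and

$$E[F(\Phi_uZ)/F(Z);\mathcal D]\le C. \tag{A.3}$$

At most $6m$ observations move, and $|y_i|=|x_i'b|\lesssim\sqrt p$. Hence $|\Phi_uZ-Z|^2\lesssim u^2(1+p/m)\lesssim u^2$. Put

$$\Gamma=\sum_{j\notin H}(\xi_i-\bar\xi,\,y_i)'\nabla\log f(z_j).$$

By Lemma A.1(a),

$$\big|(\Phi_uZ-Z)'\nabla\log F(Z)+\theta\Gamma\big|\lesssim|u|. \tag{A.4}$$

Take $u=\pm1/20$. By (A.3), both density ratios are at most $\exp(\log^2n)$ outside a negligible set. There (A.1) and (A.4) give $|\Gamma|\lesssim m$. For $|u|\le3\kappa$, they now give $F(\Phi_uZ)\ge F(Z)/2$, provided $\kappa$ is small enough. A change of variables proves (b). ∎

**Lemma A.3.** *Fix a time $s$. Up to negligible probabilities and negligible additive terms:*

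*(a) $\#\{j\notin B:|r_j|\le w\}\le2\log^2n+\Lambda mw$ for any given $w\le\kappa$, where $\Lambda\lesssim1$.*

*(b) $EK_\lambda\lesssim p\lambda$ and $K_\lambda\le2\log^2n+\Lambda p\lambda$ for any given $\lambda<1$.*

*(c) $P(\pi(s)\le\lambda)\lesssim p^2\lambda$ for $\lambda\ge n^{-C}$, with $C$ any fixed constant.*

**Proof:** Moving a nonbasic response away from the plane changes nothing except its own residual. Apply (A.2) to moves by $0,w,2w,\dots$, up to $\kappa$. The resulting ranges of residuals are disjoint, so

$$P(0<|r_j|\le w,\ \mathcal A)\le C(w/\kappa)\,P(0<|r_j|\le2\kappa,\ \mathcal A) \tag{A.5}$$

for any event $\mathcal A$ determined by the scores and the other residuals.

Next suppose that $i$ is basic with $M_i\le\lambda$, say with $d_i$ near 0. Apply Lemma A.2 with $s'=s$ and $u=2\lambda\kappa k$, for integers $0\le k\le1/\lambda$. The observation remains basic. If stars denote values after the move, the original score is $d_i^*-n\tau^*u/(m+u)$. For consecutive $k$ these values differ by more than $\lambda\kappa ns/m$, so the images are disjoint. Scores near 1 are treated with negative $u$. Thus

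$$P(i\in B,\ M_i\le\lambda,\ \mathcal A)\le C\lambda\,P(i\in B,\ \mathcal A) \tag{A.6}$$

for any $\mathcal A$ determined by the statuses and the other scores.

Sum (A.5) and (A.6) over observations, using Lemma A.1(e) and $|B|=p$. With $w=\lambda\kappa p/m$ this gives $EK_\lambda\lesssim p\lambda$.

Let $K$ count only the basic margins that are at most $\lambda$. In (A.6) let $\mathcal A$ be the event that at least $k-1$ other observations are counted by $K$. Summing gives

$$kP(K\ge k)\le C\lambda p\,P(K\ge k-1).$$

So the tail halves at each step beyond $2C\lambda p$, and is negligible after $\frac12\log^2n$ further steps. The same argument applies to (A.5). This proves (a) and (b).

Finally, use (A.5) and then (A.6). The probability that some basic margin is at most $\lambda_1$ and some nonbasic margin is at most $\lambda_2$ is $\lesssim p^2\lambda_1\lambda_2$. Summing over dyadic values of $\lambda_1$ gives (c). ∎

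**Lemma A.4.** *There is a level $l_0$ with $m/p\le2^{l_0}\lesssim m/p$ such that the following holds for every window $[s,s']$ of level $l\ge l_0$ and all $0<\delta\le\lambda<1$. The expected number of observations that have the same status at both ends, and for which $\min(M_i,\lambda)$ falls by at least $\delta$, is at most*

$$C(\lambda/\delta)\big(EC_{\delta/2}(s,s')+\text{negligible}\big).$$

**Proof:** We first check that $|H|\ge n/10$. At least $0.39n$ observations are above at time $s$, and at most $0.05n$ of them are basic at $s'$. By Lemma A.3(a) there is $w\gtrsim1$ such that at most $n/10$ of them have residual at most $w$ at time $s$. Each of the others that is below at $s'$ contributes at least $w$ to (2.3). There are at most $n/10$ of these once $2^{l_0}$ exceeds a suitable power of $\log n$. This leaves more than $n/10$ observations in $H$.

Suppose $i$ is nonbasic and has the stated fall. Then $M_i(s')<\lambda$ and $M_i(s)\ge M_i(s')+\delta$. Move $y_i$ toward the two planes in steps of $\delta\kappa p/(4m)$. Within $O(\lambda/\delta)$ steps it first crosses the plane of time $s'$. At that step it keeps its status at $s$, with margin at least $\delta/2$.

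It cannot keep its status at $s'$. If it did, moving it back would leave the new solution optimal, and uniqueness would identify that solution with the old plane. So after this step $i$ is counted by $C_{\delta/2}$. Apply (A.2) to each possible number of steps, and sum.

If $i$ is basic, use $\Phi_u$ with $u$ in steps of $\delta\kappa/4$, toward the bound that is nearer at time $s'$. Each step reduces the distance to that bound, in the units of the margin, by $\omega\delta/4$ at both times. At the first step at which the pinned score at $s'$ leaves $[0,1]$, the observation is nonbasic at $s'$. It is still basic at $s$, with margin at least $\delta/2$. This takes $O(\lambda/\delta)$ steps and has $|u|\le3\kappa$. Apply Lemma A.2(b), and sum. ∎

For $k\in B$, let $g_k$ be the distance from $\xi_k$ to the affine hull of the other basic covariate vectors. Put $g=\min_kg_k$.

**Lemma A.5.** *For a suitable $L=O(\log n)$, with probability $1-O(n^{-2})$ no window of level $L$ contains two breakpoints. At a given time, $g\ge n^{-C}$ with probability $1-O(n^{-2})$.*

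**Proof:** We work on $\mathcal G$, and write $Q$ for a fixed power of $n$ that may change from line to line. The quantiles in a window span at most $\Delta=2^{-L}$. Let $B$ be the basis at its left end.

Suppose that $i$ leaves and $j$ enters at the first breakpoint. Let $g'$ be the distance from $\xi_j$ to the affine hull of $\{\xi_l:l\in B\setminus\{i\}\}$. The entries of $T$ and of $\gamma/n$ are barycentric coordinates, so they are at most $Q/g$ in absolute value. Likewise $|\gamma_j^{\rm new}|\le Q/g'$, and (2.2) gives $|\gamma_l^{\rm new}|\le Q/(gg')$.

Write $a_l=\min(d_l,1-d_l)$ at the left end. The first breakpoint requires $a_i\le Q\Delta/g$. A second requires either $g'\le Q\Delta$, or $a_lg'\le Q\Delta/g$ for some $l\in B\setminus\{i\}$. So two breakpoints imply, for some such $l$,

$$a_i\le Q\Delta/g\qquad\text{and}\qquad\min(a_l,g')\le Q\sqrt{\Delta/g}. \tag{A.7}$$

Fix the indices involved, including the $k$ with $g_k=g$. For each assignment of statuses choose an observation $j_0\ne j$ that is above. Use the coordinates

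$$b,\qquad (d_v)_{v\in B},\qquad(\xi_v)_{v\ne j_0},\qquad(r_v)_{v\notin B}.$$

Equation (2.1) determines $\tau$ and $\xi_{j_0}$, and then $y=Xb+r$. The passage from $b$ to the basic responses contributes a Jacobian factor $|\det X(B)|$. The passage from the basic scores to $(\eta,\xi_{j_0})$ contributes a constant times $|\det X(B)|\tau^{-p}$. So the density in these coordinates is proportional to

$$F(Z)\,\tau^{-p}\det X(B)^2.$$

By (A.1), a move of size at most $1/Q$ from a point of $\mathcal G$ reduces $F(Z)\tau^{-p}$ by at most a constant factor.

Restrict to $g\in[G,2G]$ and to one of the two alternatives in (A.7). Make three moves, each of size at most $1/Q$.

- Move $d_i$ inward.
- Move $d_l$ inward, or move $\xi_j$ away from the hull that defines $g'$, according to the alternative.
- Move $\xi_k$ away from the hull that defines $g_k$.

In each case use all multiples of twice the upper bound on the quantity concerned. If that bound exceeds $1/Q$, omit the move.

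These moves preserve statuses and coordinate volume. Their sizes can be read from the image, in reverse order, so the images are disjoint. There are at least $(\Delta/G)^{-3/2}/Q$ choices for the first two moves. There are at least $1/(QG)$ choices for the third that multiply the squared determinant by at least $1/(QG^2)$. Summing over statuses and indices, the restricted event has probability at most

$$QG^3(\Delta/G)^{3/2}.$$

The sum over dyadic $G\le Q$ is at most $Q\Delta^{3/2}$. A union bound over the $1/\Delta$ windows proves the first assertion. The third move alone gives $P(g\le G,\mathcal G)\le QG^3$, which proves the second. ∎

**Lemma A.6.** *There is a constant $c_0$ such that, if $nt\ge p\log^{c_0}n$, the following holds at any given time except with negligible probability. Along each direction $\pm V_i$, the plane meets a nonbasic observation after a move with $|\Delta b|\lesssim1/m$.*

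**Proof:** At least $m/2$ observations lie on each side of the fitted plane. By Lemma A.1(d), for large $c_0$ both sides have probability at least $m/(5n)$. We claim that any fixed plane with this property and with $|b|\lesssim1$ satisfies

$$P(|r|\le\kappa/4)\gtrsim m/n. \tag{A.8}$$

In the full case this follows from (iii). In the trimmed case write the plane as $\nu'z=a$, with $|\nu|=1$. By (ii) and (A.1) there is a constant $A$ such that $|a|\le A$ and $P(|\nu'z|\le A,\ |\nu'\nabla\log f|\le A)\ge1/2$. For $w\le1$, some parallel slab of width $2w$ carries probability at least $w/(4A)$ of this event. Translate that slab onto the plane. By (A.1) this loses only a constant factor, which proves (A.8).

Next fix a unit vector $v=(v_1,v_2)$. We show that, for some $\kappa_1\gtrsim1$,

$$P\big(0<r\,\mathrm{sgn}(x'v)\le\kappa,\ |x'v|\ge\kappa_1\big)\gtrsim m/n. \tag{A.9}$$

Split the event in (A.8) by the sign of $x'v$, and consider the positive sign. If $|v_2|\ge\kappa_0$, translate $\xi$ in the direction of $v_2$ by a small negative power of $\log n$. If $|v_2|<\kappa_0$, then $|x'v|\ge1/2$ except with negligible probability, and we leave $\xi$ alone. In both cases adjust $y$ so that $r$ increases by $\kappa/2$. The negative sign is symmetric, and (A.2) gives (A.9). For large $c_0$, Lemma A.1(d) now shows that every set in (A.9) contains $\gtrsim m$ observations.

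Condition on $\eta$, $X$, the statuses and the basic responses. This determines the plane and the $2p$ unit edge directions. The other responses are independent, each restricted to its side of the plane.

Fix an edge direction $v$. Call $j$ *eligible* if $|x_j'v|\ge\kappa_1$ and $r_j$ has the sign of $x_j'v$. For $w\le\kappa$ let

$$\mathcal A_j=\{|r_j|\le w\}\cup\{|r_j|\le\kappa,\ |\partial_y\log f(z_j)|\le\log n\}.$$

By (A.1), the density at any point of the first set is at least half the density at any point of the second. Hence $P(|r_j|\le w\mid\mathcal A_j)\ge w/(3\kappa)$.

On $\mathcal G$, the event $\mathcal A_j$ occurs for at least $m'$ eligible observations, where $m'\gtrsim m$ is deterministic. Condition also on which $\mathcal A_j$ occur. If at least $m'$ eligible ones do, the probability that none has $|r_j|\le w$ is at most $\exp(-m'w/(3\kappa))$. This is negligible for $w=3\kappa\log^2n/m'$, which is at most $\kappa$ when $c_0$ is large. An eligible observation with $|r_j|\le w$ is met within distance $w/\kappa_1\lesssim1/m$. ∎
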